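# The price of sparsity in aggregation, for every loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider aggregation procedures that may use only $k$ of the $M$ functions of a dictionary. For the squared loss, two functions are known to suffice for optimality. We determine the optimal rate for every loss, bounded or not, and every $k\le M/2$. The rates hold in expectation and in deviation, up to absolute constants. For a convex loss with range $B$, allowing only $k\ge2$ non-zero coefficients adds a term $B\log M/(n\log k)$ to the rate, and a plain average of at most $k$ functions is optimal. For an arbitrary loss and arbitrary combination rules, the rate is given by moduli of continuity of the Bayes risk. It follows that the number of functions needed by an optimal procedure is always one, two, or unbounded. The cross-entropy loss is in the last case: even with two labels, the number needed grows as a power of $n/\log M$, until it reaches half of the dictionary.

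## 1 Introduction

### 1.1 Motivations

Given a dictionary $F=\{f_1,\dots,f_M\}$ and $n$ observations, an aggregate should predict almost as well as the best element of $F$. For the squared loss the optimal residue is $(\log M)/n$ (Tsybakov, 2003). Averaged exponential weights reach it using every element of $F$, and selectors do not reach it (Catoni, 2004; Juditsky et al., 2008). Gaïffas and Lecué (2009) asked how many elements an optimal procedure must use, and showed that the answer is two. The star algorithm of Audibert (2007) also uses two. The question matters because each retained element has to be stored, and evaluated at each prediction.

Two-point procedures have since been obtained with priors in fixed design (Dai et al., 2012), for heavy tails (Mendelson, 2019), for Lipschitz strongly convex losses (Saad and Blanchard, 2021) and for bounded exp-concave losses (Vijaykumar, 2021). These results rely on curvature of the loss, and even then they leave a gap. For an $\alpha$-exp-concave loss with range $B$, the two-point bound is of order $(1/\alpha+B)(\log M)/n$. Dense aggregates pay $(\log M)/(\alpha n)$, and $B$ only multiplies their confidence term (van der Hoeven et al., 2023). To our knowledge, it was not known whether this gap is real, nor what can be gained with $k>2$ elements. For general losses, Audibert (2009) gave upper and lower bounds without a sparsity constraint, and matched them on examples.

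In this paper we compute the optimal rate as a function of $k$, with no curvature or boundedness assumption. Theorem 1 treats convex combinations and Theorem 2 treats arbitrary rules. As in Donoho and Liu (1991), the answer is expressed through moduli of continuity. The upper bounds for $k\ge2$ come from one selection procedure, which also applies to infinite dictionaries, see Theorem 3. Corollary 1 answers the question of Gaïffas and Lecué for every loss, and Section 3 gives examples.

### 1.2 The model

Let $\mathcal X$ be an infinite measurable space with measurable singletons, and let $\mathcal Y$ be a measurable space. We observe independent pairs $Z_i=(X_i,Y_i)$, $i\le n$, with unknown law $\nu$.

**Assumption 1.** The action space $\mathcal A$ is compact and metric. The loss $\ell:\mathcal A\times\mathcal Y\to[0,+\infty]$ is continuous in $a$ and measurable in $y$. Each $y$ has an action $a_y$ with $\ell(a_y,y)=0$. For each finite set of outcomes, some action has finite loss on all of them.

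The existence of $a_y$ is a normalization, since subtracting $\min_a\ell(a,y)$ does not change excess risks. We write $\ell_a=\ell(a,\cdot)$ and $B=\sup\ell\in[0,\infty]$. The loss is *convex* if $\mathcal A$ is a compact convex subset of a normed space and each $\ell(\cdot,y)$ is convex.

Predictions may be randomized. We denote by $\bar{\mathcal A}$ the set of probability measures on $\mathcal A$ with the weak topology, and put $\ell(\mu,y)=\int\ell(a,y)\mu(da)$. The elements of $F$ are measurable maps $\mathcal X\to\mathcal A$, not necessarily distinct. For $f:\mathcal X\to\bar{\mathcal A}$, let
$$R(f)=\mathbb E\,\ell(f(X),Y),\qquad \mathcal E(f)=R(f)-\min_jR(f_j).$$
The law $\nu$ is arbitrary, provided that this minimum is finite.

We write $\nu g=\int g\,d\nu$ and set $0\cdot\infty=0$. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality in $[0,\infty]$ up to such constants. In particular, they do not depend on the loss.

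## 2 Sparse aggregation

### 2.1 The aggregation problem

An aggregate is *$k$-sparse* if it has the form
$$\tilde f=\varphi(f_{j_1},\dots,f_{j_k}),\qquad \varphi:\mathcal A^k\to\bar{\mathcal A},$$
where the indices and the rule $\varphi$ may depend on the sample and on extra randomness. For a convex loss, a *convex $k$-sparse* aggregate is a convex combination $\sum_j\theta_jf_j$ with at most $k$ non-zero coefficients. For a confidence level $x\ge3$, define
$$\psi_k(n,M,x)=\sup_F\ \inf_{\tilde f}\ \sup_\nu\ \inf\{r:\mathbb P(\mathcal E(\tilde f)>r)\le e^{-x}\},$$
where $\tilde f$ ranges over $k$-sparse aggregates. By convention, $x=0$ denotes the rate in expectation:
$$\psi_k(n,M,0)=\sup_F\ \inf_{\tilde f}\ \sup_\nu\ \mathbb E\,\mathcal E(\tilde f).$$
We define $\psi_k^c$ in the same way with convex $k$-sparse aggregates. The case $k=M$ is the unconstrained benchmark.

**Question 1.** *For a given loss, how do $\psi_k$ and $\psi_k^c$ depend on $k$?*

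For finitely supported non-negative measures $P,Q$ on $\mathcal Y$, let $|P|$ be the mass of $P$, and put
$$H(P)=\min_aP\ell_a,\qquad h^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2.$$
The Bayes risk $H$ is finite, concave and positively homogeneous. With suprema over $|P|,|Q|\le1$, define
$$\begin{aligned}
\omega_0(t)&=\sup\{H(P+Q)-H(P):|Q|\le t\},\\
\omega_1(t)&=\sup\{H(P)-H(Q):h^2(P,Q)\le t\},\\
\omega_2(t)&=\sup\{H(P+Q)-H(P)-H(Q):h^2(P,Q)\le t\}.
\end{aligned}$$
For a convex loss, define also
$$\omega_c(t)=\sup\{(P+Q)\ell_{(a+b)/2}-P\ell_a-Q\ell_b:\ a,b\in\mathcal A,\ h^2(P,Q)\le t,\ P\ell_a+Q\ell_b<\infty\}.$$
Each modulus $\omega$ is non-decreasing. Dividing $P$ and $Q$ by a common factor shows that
$$\omega(u)\le\max(1,u/t)\,\omega(t)\qquad(u\ge0,\ t>0).\tag{1}$$

In the next two theorems, $M\ge2$, either $x=0$ or $x\ge3$, and we put
$$t=\frac{\log M+x}{n},\qquad s=\frac{\log M}{n\log k}+\frac xn\quad(k\ge2).$$
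We assume that $t\le1$, and we omit the arguments $(n,M,x)$.

**Theorem 1.** *For every convex loss,*
$$\psi_1^c\asymp B\sqrt t,\qquad\qquad \psi_k^c\asymp\omega_c(t)+Bs\quad\text{for }2\le k\le M/2.$$
*The second rate is attained by the plain average of $2\lfloor k/2\rfloor$ elements of $F$, repetitions allowed. Moreover $\psi_M^c\ge c\,\omega_c(t)$, and $\psi_M^c\asymp\omega_c(t)$ when $x=0$.*

If $B=\infty$, sparse convex combinations are therefore useless. A general rule $\varphi$ can do better, since it can correct the predictions before it merges them.

**Theorem 2.** *For every loss,*
$$\psi_1\asymp\omega_1(t),\qquad\qquad\psi_k\asymp\omega_2(t)+\omega_0(s)\quad\text{for }2\le k\le M/2.$$
*Moreover $\psi_M\ge c\,\omega_2(t)$, and $\psi_M\asymp\omega_2(t)$ when $x=0$.*

The terms $Bs$ and $\omega_0(s)$ are the price of sparsity. They come from rare regions, absent from the sample, on which only a discarded element predicts well.

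*Remark 1.* The lower bounds of Theorem 2 remain true if the $k$ elements are chosen one after the other at prediction time, each depending on the values already seen.

*Remark 2.* The upper bounds stated for $2\le k\le M/2$ hold for all $2\le k<M$. We do not claim that they are sharp for $k>M/2$, and for $k=M$ we prove no general upper bound in deviation. Models defined by moment conditions, such as the subgaussian case of Gaïffas and Lecué (2009), are not treated.

### 2.2 The sparse aggregate

For $\eta>0$, a probability measure $\rho$ and numbers or functions $g_j\ge0$, put
$$m_\eta(\rho,g)=-\frac1\eta\log\int e^{-\eta g_j}\rho(dj).$$
When $\rho$ is uniform on a finite list, we write $m_\eta(g_1,\dots,g_q)$. This quantity is convex in $\rho$, non-decreasing in $g$ and non-increasing in $\eta$.

Let $(J,\pi)$ be a probability space, and let $u_j:\mathcal X\times\mathcal Y\to[0,T]$, $j\in J$, be jointly measurable. In the application, $u_j$ is the loss of $f_j$ truncated at $T$.

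**Definition 1** (Selection procedure). Let $n,k\ge2$ and $\eta,T>0$.

**(0. Initialization)** Put $q=\lfloor k/2\rfloor$, $\kappa=\min(\eta,1/T)$ and $\zeta=\frac14\min\big(\eta,\frac{\log q}{6T}\big)$.

**(1. Splitting)** Split the sample into two parts, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\hat\nu$ be the empirical measure of the second part, and let $\beta=60/(\kappa n_2)$.

**(2. Weighting)** If $q=1$, put $\bar\rho=\pi$. Otherwise put $\bar\rho=n_1^{-1}\sum_{i\le n_1}\rho_i$, where $\rho_1=\pi$ and
$$\rho_{i+1}(dj)=\frac{1+e^{r_i(j)}}2\rho_i(dj),\qquad r_i(j)=\zeta\big(m_\zeta(\rho_i,u(Z_i))-u_j(Z_i)\big).$$

**(3. Preselection)** Draw independent $q$-tuples $S_1,S_2,\dots$ from $\bar\rho^{\otimes q}$. Put $v_i=m_\eta((u_j)_{j\in S_i})$ and $L_i=\log(2i^2)$.

**(4. Aggregation)** Let $(I,I')$ minimize over all pairs $(i,i')$ the criterion
$$\hat\nu\Big(v_i+v_{i'}-\frac\kappa{20}(v_i-v_{i'})^2\Big)+\beta(L_i+L_{i'}).\tag{2}$$
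Return the list $j_1,\dots,j_{2q}$ obtained by concatenating $S_I$ and $S_{I'}$.

Since $0\le v_i\le T$ and $L_i\to\infty$, only finitely many draws are needed. Step 2 is the shifted exponential weighting of van der Hoeven et al. (2023). Charging a random draw by the logarithm of its rank is an idea from one-shot coding (Harsha et al., 2010). Step 4 rewards disagreement within the pair, as the star and midpoint procedures cited above do.

**Theorem 3.** *For every probability measure $\gamma$ on $J$ and every $z\ge1$, with probability at least $1-4e^{-z}$,*
$$\nu\,m_\eta(u_{j_1},\dots,u_{j_{2q}})\le\int\nu u_j\,\gamma(dj)+C\Big(\frac1\eta+\frac T{\log k}\Big)\frac{\mathrm{KL}(\gamma,\pi)}n+C\Big(\frac1\eta+T\Big)\frac zn.$$

For an $\eta$-exp-concave loss bounded by $T$, the left-hand side bounds the risk of the average of the selected functions. Theorem 3 is then an exact PAC-Bayesian oracle inequality for a $k$-sparse aggregate over an arbitrary dictionary.

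### 2.3 The minimal number of elements

We say that *$k$ elements suffice* if there is a constant $C_{\ell,k}$ such that $\psi_k(n,M,0)\le C_{\ell,k}\,\psi_M(n,M,0)$ whenever $M>k$ and $\log M\le n$. We say that *$k$ coefficients suffice* if the same holds for $\psi^c$.

**Corollary 1.** *Assume that $\omega_2(1)<\infty$, since otherwise no procedure has a finite residue.*

1. *One element suffices if and only if $\omega_1=O(\omega_2)$ on $(0,1]$.*
2. *For any $k\ge2$, $k$ elements suffice if and only if $\omega_0=O(\omega_2)$ on $(0,1]$.*
3. *For a convex loss with $\omega_c(1)<\infty$ and any $k\ge2$, $k$ coefficients suffice if and only if $B<\infty$.*

*When one of these conditions holds, the corresponding sparse rate also matches the unconstrained one in deviation, uniformly over $3\le x\le n-\log M$.*

The last two conditions do not depend on $k$. So if any fixed number of elements suffices, then two do.

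## 3 Examples of losses

In this section $x=0$, so that $t=(\log M)/n$.

### 3.1 Bounded losses

If $B<\infty$, then $\omega_0(t)\le Bt$, while $\omega_2(t)\ge t\,\omega_2(1)$ by (1). So two elements suffice for every bounded loss. (If $\omega_2(1)=0$, then $H$ is additive, hence zero, and $\omega_0=0$.)

Take $\ell(a,y)=(a-y)^2$ on $[-1,1]^2$, and put $w=|P|+|Q|$. The quantity defining $\omega_c$ equals
$$\tfrac12(P-Q)(\ell_b-\ell_a)-\tfrac w4(a-b)^2\le2\sqrt{2wt}\,|a-b|-\tfrac w4(a-b)^2\le8t.$$
Choosing Bayes actions for $a$ and $b$ shows that $\omega_2\le\omega_c$ for any convex loss. Hence $\omega_2(t)\asymp\omega_c(t)\asymp t$, and we recover the bounded case of Gaïffas and Lecué (2009).

### 3.2 The cross-entropy loss

Let $\mathcal Y=\{1,\dots,N\}$ with $N\ge2$, let $\mathcal A$ be the simplex, and let $\ell(a,y)=-\log a(y)$. With $w_y=a(y)/(a(y)+b(y))$, the quantity defining $\omega_c$ is
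$$\sum_y\big[P(y)\log(2w_y)+Q(y)\log(2-2w_y)\big]\le\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}\le2h^2(P,Q).$$
Here we maximized over $w_y$ and bounded the Kullback–Leibler divergence by the $\chi^2$ divergence. The pair $P=\frac t2\delta_1$, $Q=\frac t2\delta_2$ gives $\omega_2(t)\ge t\log2$. So $\omega_2(t)\asymp t$.

Let $s\le1$. Mixing the Bayes action of $P$ with the uniform law, with weight $s/2$, gives $\omega_0(s)\le s+s\log(2N/s)$. Taking $P=\delta_1$, and $Q$ uniform with mass $s$ on the other labels, gives $\omega_0(s)\ge s\log((N-1)(1+s)/s)$. Thus $\omega_0(s)\asymp s\log(2N/s)$, and Theorem 2 reads
$$\psi_k\asymp\frac{\log M}n\Big(1+\frac{\log(Nn/\log M)}{\log k}\Big),\qquad2\le k\le M/2.$$
Every two-point procedure therefore loses a logarithmic factor, however it clips or recalibrates its predictions. To be within a factor $L\ge1$ of the unconstrained rate, one needs
$$k\ge\min\big\{M/2,\ (Nn/\log M)^{c/L}\big\}.$$

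Now restrict $\mathcal A$ to vectors with all entries at least $\varepsilon\le1/(2N)$. After normalization, $B\asymp\log(1/\varepsilon)$. We still have $\omega_c(t)\le 2t$, and $P=t\delta_1$, $Q=0$ give $\omega_c(t)\ge t\log(4/3)$. By Theorem 1, the optimal rate for mixtures of $k$ elements is $t\,(1+\log(1/\varepsilon)/\log k)$. So the range factor in the two-point bound of Vijaykumar (2021) cannot be removed.

### 3.3 The exponential loss

Let $\ell(a,y)=e^{-ay}$, with $a\in[-\infty,\infty]$ and $y=\pm1$. Then $H(P)=2\sqrt{P(1)P(-1)}$, so $\omega_1(t)\le4\sqrt t$. The pair $Q=\frac12\delta_1$, $P=Q+\frac t2\delta_{-1}$ gives $\omega_2(t)\ge(\sqrt2-1)\sqrt t$. For this unbounded loss, a single recalibrated element is optimal. Thus the three answers "one", "two" and "unbounded" all occur for standard losses.

## 4 Proofs of the main results

The lemmas used below are proved in Appendix A.2.

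### 4.1 Proof of Theorem 3

Condition on the first subsample, and put
$$\bar v=-2\beta\log\mathbb E\,e^{-\nu v_1/(2\beta)},\qquad\xi_i=e^{(\bar v-\nu v_i)/(2\beta)}.$$
The $\xi_i$ are i.i.d. with mean one. The probability that no $i$ satisfies $i\le(1+z)\xi_i$ is at most
$$\exp\Big(-\sum_{i\ge1}\mathbb P\big((1+z)\xi_1\ge i\big)\Big)=\exp\big(-\mathbb E\lfloor(1+z)\xi_1\rfloor\big)\le e^{-z}.$$
An index that satisfies this inequality has
$$\nu v_i+\beta L_i\le\bar v+\beta\log2+2\beta\log(1+z)\le\bar v+3\beta z.$$
Moreover $m_\eta(u_{j_1},\dots,u_{j_{2q}})=m_\eta(v_I,v_{I'})\le m_\kappa(v_I,v_{I'})$. Apply Lemma 4 conditionally on the draws. With probability at least $1-3e^{-z}$,
$$\nu\,m_\eta(u_{j_1},\dots,u_{j_{2q}})\le\bar v+4\beta z.$$
Since $\beta\le C(1/\eta+T)/n$, it remains to bound $\bar v$.

If $q=1$, the Gibbs variational inequality gives $\bar v\le\int\nu u_j\,\gamma(dj)+2\beta\,\mathrm{KL}(\gamma,\pi)$. This is enough, because $k\le3$.

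If $q\ge2$, we use Jensen's inequality, then $m_\eta\le m_{4\zeta}$ and Lemma 6, and obtain
$$\bar v\le\mathbb E\,\nu v_1\le\nu\,m_\zeta(\bar\rho,u).$$
Lemma 5 bounds the last term with probability at least $1-e^{-z}$. Since $\log k\le3\log q$, we have $1/\zeta\le4/\eta+72T/\log k$, and the result follows. ∎

### 4.2 Upper bounds in Theorems 1 and 2

There is nothing to prove if the announced rate is infinite. Otherwise, let $W>0$ be any finite number at least equal to this rate. We show that the residue is at most $CW$. For $k<M$, it is enough to prove that for all $z\ge1$,
$$\mathbb P\Big(\mathcal E(\tilde f)>CW\Big(1+\frac z{\max(x,1)}\Big)\Big)\le4e^{-z}.\tag{3}$$
Indeed, we then take $z=x+\log4$ if $x\ge3$, and we integrate in $z$ if $x=0$.

Call $g:\mathcal Y\to[0,\infty]$ *attainable* if $\ell(\mu,\cdot)\le g$ for some $\mu\in\bar{\mathcal A}$. The rules below can be chosen measurably by Fact 2, because all our bounds depend continuously on the actions and the weights.

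**The case $k=1$.** In Theorem 1, empirical risk minimization satisfies (3), by Hoeffding's inequality and a union bound.

In Theorem 2, put $\lambda=t/W$ and $U_j=\ell(f_j(X),Y)$. Let $j^*$ minimize the risk, and let $\hat\jmath$ minimize the empirical mean $G_j$ of $\log(1+\lambda U_j)$. Put $b_j=\mathbb E[U_j/(1+\lambda U_j)]$, the ratio being $1/\lambda$ when $U_j=\infty$. Then
$$\mathbb Ee^{-nG_j}=(1-\lambda b_j)^n\le e^{-n\lambda b_j},\qquad\mathbb Ee^{nG_{j^*}}\le e^{n\lambda R(f_{j^*})}.$$
By Markov's inequality and a union bound, with probability at least $1-2e^{-z}$,
$$b_{\hat\jmath}\le R(f_{j^*})+\frac{\log M+2z}{\lambda n}.$$
Lemma 2(a) provides a rule $\varphi$ with $R(\varphi(f_j))\le b_j+W$ for all $j$. This gives (3).

**Merging.** For $k\ge2$, put $\eta=t/(24W)$. Apply Lemmas 1, 2(c) and 3 with $\lambda=4\eta$ and $\delta=W$; note that $\lambda\delta=t/6\le1/6$. For any probability vector $\rho$ of any length $p$,
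$$g_1,\dots,g_p\text{ attainable}\quad\Longrightarrow\quad m_\eta(\rho,g)+22W\text{ attainable}.\tag{4}$$

For Theorem 1, we apply Lemma 3 to another set. It consists of the functions on $\mathcal A^p\times\mathcal Y$ that dominate $(a,y)\mapsto\ell(\sum_j\theta_ja_j,y)$ for some $\theta$ in the simplex. This set is convex, closed and upward closed, and it is stable under $m_\lambda+W$ by Lemma 2(d). So there are weights $\theta(\rho)$ such that for all $a_1,\dots,a_p$,
$$\ell_{\sum_j\theta_j(\rho)a_j}\le m_\eta\big(\rho,(\ell_{a_j})_j\big)+22W.\tag{5}$$
If $\rho$ is uniform, the set of suitable weights is convex and invariant under permutations. It then contains the uniform vector.

**The case $2\le k<M$.** Here $n\ge\log3$, so $n\ge2$. Put $T=W/s$ and $u_j=\min(\ell(f_j(X),Y),T)$. By Lemma 2(b), applied with $s$ in place of $t$, and by (4), there is a rule such that
$$\ell\big(\varphi(a_1,\dots,a_{2q}),\cdot\big)\le m_\eta\big(\min(\ell_{a_1},T),\dots,\min(\ell_{a_{2q}},T)\big)+23W.$$
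In Theorem 1 we have $T\ge B$, so by (5) the plain average is such a rule.

Apply $\varphi$ to the elements selected by Definition 1, with $\pi$ uniform on $\{1,\dots,M\}$. Use Theorem 3 with $\gamma=\delta_{j^*}$. With probability at least $1-4e^{-z}$,
$$\mathcal E(\tilde f)\le23W+CW\Big(\frac{\log M}{nt}+\frac{\log M}{ns\log k}+\frac z{nt}+\frac z{ns}\Big).$$
The first two fractions are at most one, and $\min(nt,ns)\ge\max(x,\log2)$. This proves (3).

**The case $k=M$, $x=0$.** This is the usual argument for the aggregating algorithm (Vovk, 1998; Audibert, 2009). Let $\rho_i(j)$ be proportional to $\exp(-\eta\sum_{l<i}\ell(f_j(X_l),Y_l))$. Let $\tilde f_i$ merge the dictionary with weights $\rho_i$, as in (4) or (5). The terms $m_\eta$ telescope, so that
$$\sum_{i\le n}\ell(\tilde f_i(X_i),Y_i)\le\sum_{i\le n}\ell(f_{j^*}(X_i),Y_i)+\frac{\log M}\eta+22nW.$$
Since $\tilde f_i$ is independent of $Z_i$, the average of the $\tilde f_i$ has expected excess risk at most $46W$. This average is taken in $\mathcal A$ for Theorem 1 and in $\bar{\mathcal A}$ for Theorem 2. ∎

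### 4.3 Lower bounds in Theorems 1 and 2

Fix $u\in(0,1]$ and integers $d\ge1$, $K\ge2$ with $K^d\le M$. We build functions $f_\sigma$ and finitely supported laws $\nu_\sigma$, indexed by $\sigma\in\{1,\dots,K\}^d$. The dictionary consists of the $f_\sigma$, with repetitions if $K^d<M$.

The mass that is not specified below is put on one extra input, where $Y=y_0$ is fixed and every $f_\sigma$ equals $a_{y_0}$. This mass does not depend on $\sigma$. We draw $\sigma$ uniformly. In each construction, we define the fraction $\Lambda$ of coordinates $i\le d$ that are *lost*, and we show that
$$\mathcal E(\tilde f)\ge\frac{\Delta\Lambda}{16},\qquad\mathbb E\Lambda\ge\frac14e^{-nu/(2d)}.\tag{6}$$
Here $\Delta$ is any positive value of the quantity whose supremum defines the relevant modulus at $u$.

**(a) The term $\omega_2$, for any aggregate.** This is a hypercube in the sense of Audibert (2009). Take $K=2$, $h^2(P,Q)\le u$, and Bayes actions $a,b$ for $P,Q$. The inputs are pairs $(i,r)$ with $i\le d$ and $r\in\{1,2\}$.

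- If $r=\sigma_i$, the restriction of $\nu_\sigma$ to $\{(i,r)\}\times\mathcal Y$ is $P/(8d)$, and $f_\sigma(i,r)=a$.
- Otherwise it is $Q/(8d)$, and $f_\sigma(i,r)=b$.

For any $\mu\in\bar{\mathcal A}$, the numbers $P\ell_\mu-H(P)$ and $Q\ell_\mu-H(Q)$ are non-negative, and their sum is at least $\Delta$. Put $\tau_i=1$ if the first one is below $\Delta/2$ for $\mu=\tilde f(i,1)$, and $\tau_i=2$ otherwise. Coordinate $i$ is lost if $\tau_i\ne\sigma_i$. The input $(i,1)$ then contributes at least $\Delta/(16d)$ to the excess risk, and no input contributes negatively.

**(b) The terms $\omega_c$ and $B\sqrt t$.** We use construction (a) with $P,Q,a,b$ as in the definition of $\omega_c(u)$. Let $w_i$ be the total weight that a convex aggregate gives to the $f_\tau$ with $\tau_i=\sigma_i$. Then $R(\tilde f)-R(f_\sigma)=\sum_ie(w_i)/(8d)$, where
$$e(w)=P\ell_{wa+(1-w)b}+Q\ell_{(1-w)a+wb}-P\ell_a-Q\ell_b.$$
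Replace $a,b$ by the two combinations that correspond to a minimizer of $e$ on $[0,1]$. This keeps the midpoint, does not decrease $\Delta$, and ensures that $e\ge0$. The function $e$ is convex, with $e(1)=0$ and $e(1/2)=\Delta$. So $e\ge\Delta$ on $[0,1/2]$. Coordinate $i$ is lost if the weighted majority of the $\tau_i$ differs from $\sigma_i$, and then $e(w_i)\ge\Delta$.

For selectors, take instead $P=\frac{1+\sqrt u}2\delta_y$, $Q=\frac{1-\sqrt u}2\delta_y$, $a=a_y$, and $b$ with $\ell(b,y)<\infty$. Then $h^2(P,Q)\le u$, each $w_i$ is $0$ or $1$, and $\Delta:=e(0)=\sqrt u\,\ell(b,y)$. The supremum of these values is $B\sqrt u$, by continuity of the loss along segments.

**(c) The term $\omega_1$, for $k=1$.** Take $K=2$, $h^2(P,Q)\le u$, and a Bayes action $b$ for $Q$. The inputs are triples $(i,r,y)$ with $y$ in the support of $P+Q$, and $Y$ equals the third coordinate.

- If $r=\sigma_i$, the input has mass $Q(y)/(8d)$, and $f_\sigma(i,r,y)=b$.
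- Otherwise it has mass $P(y)/(8d)$, and $f_\sigma(i,r,y)=a_y$.

Thus $R(f_\sigma)=H(Q)/8$. An aggregate $\varphi(f_\tau)$ is constant on the inputs $(i,\tau_i,\cdot)$. These inputs contribute at least $H(Q)/(8d)$ to its risk if $\tau_i=\sigma_i$, and at least $H(P)/(8d)$ otherwise. In the second case, $i$ is lost.

In (a)–(c), a coordinate is lost when an estimator of $\sigma_i$ is wrong. If $\sigma$ and $\sigma'$ differ in one coordinate, then $h^2(\nu_\sigma,\nu_{\sigma'})\le u/(4d)$. Fact 1 gives $\mathbb E\Lambda\ge\frac14(1-u/(8d))^{2n}$. This implies (6), since $1-v\ge e^{-2v}$ on $[0,1/2]$.

**(d) The price of sparsity, for $2\le k\le M/2$.** Take $K=2k$, $|Q|\le u$, and a Bayes action $a$ for $P$. There is a common input $*$. The restriction of $\nu_\sigma$ to $\{*\}\times\mathcal Y$ is $P/8$, and $f_\sigma(*)=a$ for all $\sigma$. The other inputs are triples $(i,r,y)$ with $i\le d$, $r\le K$ and $y$ in the support of $Q$. On them, $Y=y$.

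- If $r=\sigma_i$, the input has mass $Q(y)/(8d)$, and $f_\sigma(i,r,y)=a_y$.
- Otherwise it has mass zero, and $f_\sigma(i,r,y)=a$.

Thus $R(f_\sigma)=H(P)/8$. Suppose that the aggregate uses $f_{\tau^1},\dots,f_{\tau^k}$. Coordinate $i$ is lost if $\sigma_i\notin\{\tau_i^1,\dots,\tau_i^k\}$.

At the inputs $(i,\sigma_i,y)$ of a lost coordinate, the $k$ selected functions all equal $a$. So the aggregate makes the same prediction there as at $*$. By concavity of $H$,
$$R(\tilde f)\ge\tfrac18H(P+\Lambda Q)\ge\tfrac18\big(H(P)+\Lambda\Delta\big),\qquad\Delta=H(P+Q)-H(P).$$
For convex aggregates, take $P=0$, $Q=u\delta_y$ and any $a$. The prediction on a lost coordinate is then $a$ itself, so the same bound holds with $\Delta=u\,\ell(a,y)$. The supremum of these values is $Bu$.

The event that no observed input has the form $(i,\cdot,\cdot)$ has probability $(1-|Q|/(8d))^n\ge e^{-nu/(4d)}$. Given this event, $\sigma_i$ is uniform and independent of the sample. So $i$ is then lost with probability at least $1-k/K=1/2$, which proves (6). For Remark 1, take as $\tau^1,\dots,\tau^k$ the elements that are consulted when every answer equals $a$.

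**Choice of the parameters.** Let $\omega$ be the relevant modulus, or one of the functions $B\sqrt u$ and $Bu$, which also satisfy (1).

First take $d=\lfloor\log M/\log K\rfloor$ and $u=d/(2n)\le1$. Then (6) gives $\mathbb E\Lambda\ge1/8$, hence $\mathbb P(\Lambda\ge1/16)\ge1/15>e^{-3}$. So the minimax residue is at least $c\,\omega(u)$, both for $x=0$ and for $x\ge3$. Moreover,
$$u\ge\frac{\log M}{4n}\ \text{ if }K=2,\qquad u\ge\frac{\log M}{8n\log k}\ \text{ if }K=2k.$$

For $x\ge3$, take also $d=1$ and $u=x/n$. Then $\mathbb P(\Lambda=1)\ge\frac14e^{-x/2}>e^{-x}$, so the residue is at least $c\,\omega(x/n)$.

By (1), $\omega(u+u')\le2\max(\omega(u),\omega(u'))$. Combining the two choices and using (1) again gives all the stated lower bounds. ∎

### 4.4 Proof of Corollary 1

The conditions in 1 and 2 are sufficient by Section 4.2, by the bound $\psi_M\ge c\,\omega_2(t)$, and because $s\le2t$. This argument applies to every $x$. For necessity, apply Theorem 2 with $M=2k$ and let $n$ vary. By (1), the resulting comparison of the moduli extends to all of $(0,1]$.

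In 3, Theorem 1 shows that $B<\infty$ is necessary. The case $B=0$ is trivial. If $0<B<\infty$, choose $b,y$ with $\ell(b,y)>0$. Let $a$ be the last zero of $\ell(\cdot,y)$ on the segment from $a_y$ to $b$. Then $P=\delta_y$ and $Q=0$ show that $\omega_c(1)>0$. By (1), $Bs\le2B\,\omega_c(t)/\omega_c(1)$, and we conclude as before. ∎

## Appendix A. Tools

### A.1 Useful results from the literature

**Fact 1** (Le Cam; see Tsybakov, 2009, Chapter 2). Let $\nu,\nu'$ be probability measures. For any test between $\nu^{\otimes n}$ and $\nu'^{\otimes n}$, possibly randomized, the average of the two error probabilities is at least $\frac14(1-h^2(\nu,\nu')/2)^{2n}$.

**Fact 2** (see Kechris, 1995, Theorem 18.18). Let $U,V$ be compact metric spaces. A closed subset of $U\times V$ that projects onto $U$ contains the graph of a Borel map $U\to V$.

**Fact 3** (Lévy's stable law). If $G,G_1,\dots,G_p$ are independent standard Gaussian variables and $c_j\ge0$, then $\sum_jc_j^2/G_j^2$ has the law of $(\sum_jc_j)^2/G^2$. This follows from $\mathbb Ee^{-v/G^2}=e^{-\sqrt{2v}}$.

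### A.2 Some technical lemmas

A set of $[0,\infty]$-valued functions is called *closed* if it is closed in the topology of pointwise convergence. It is *upward closed* if it contains every function that dominates one of its elements.

**Lemma 1.** *The set of attainable functions is convex, closed and upward closed. A function $g$ is attainable if and only if $H(P)\le Pg$ for every finitely supported probability measure $P$.*

*Proof.* The set $\bar{\mathcal A}$ is compact, and $\ell(\cdot,y)$ is affine and lower semicontinuous on it. This gives the first claim. The condition on $g$ is clearly necessary.

Conversely, assume the condition. By compactness, it is enough to find $\mu$ with $\ell_\mu\le g$ on a given finite set $\mathcal Y_0$ on which $g$ is finite. The vectors of $\mathbb R^{\mathcal Y_0}$ that dominate some $\ell_\mu$ form a non-empty, closed, convex and upward closed set $V$. If $g\notin V$, separation gives $P\ge0$ with $Pg<\inf_{v\in V}Pv$. The inequality persists if we add a small constant to each coordinate of $P$. Then $P$ has full support on $\mathcal Y_0$, so the infimum equals $H(P)$. By homogeneity, this contradicts the condition. ∎

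**Lemma 2.** *Let $t,W\in(0,\infty)$, and let $g,g'$ be attainable.*

- *(a) If $\omega_1(t)\le W$ and $\lambda=t/W$, then $g/(1+\lambda g)+W$ is attainable.*
- *(b) If $\omega_0(t)\le W$, then $\min(g,W/t)+W$ is attainable.*
- *(c) If $\omega_2(t)\le W$ and $0<\lambda\le t/(2W)$, then $m_\lambda(g,g')+W$ is attainable.*
- *(d) If the loss is convex, $\omega_c(t)\le W$ and $0<\lambda\le t/(2W)$, then $\ell_{(a+b)/2}\le m_\lambda(\ell_a,\ell_b)+W$ for all $a,b$.*

*Proof.* By (1), the relevant modulus satisfies $\omega(u)\le W+uW/t$. In (a)–(c), we check the condition of Lemma 1 for a given $P$.

(a) Put $Q=P/(1+\lambda g)^2$. Then
$$H(P)\le Qg+W+\frac{h^2(P,Q)}\lambda=P\Big(\frac g{1+\lambda g}\Big)+W.$$

(b) Let $Q$ be the restriction of $P$ to $\{g>W/t\}$. Then
$$H(P)\le(P-Q)g+W+|Q|W/t=P\min(g,W/t)+W.$$

(c) We may assume that $m_\lambda(g,g')$ is finite on the support of $P$. Put $w=e^{-\lambda g}/(e^{-\lambda g}+e^{-\lambda g'})$, and let $\mathrm{kl}$ be the binary relative entropy. Pinsker's inequality gives $(\sqrt w-\sqrt{1-w})^2\le(2w-1)^2\le2\,\mathrm{kl}(w,\frac12)$. Hence
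$$m_\lambda(g,g')=wg+(1-w)g'+\frac{\mathrm{kl}(w,\frac12)}\lambda\ge wg+(1-w)g'+\frac Wt\big(\sqrt w-\sqrt{1-w}\big)^2.$$
Applying the definition of $\omega_2$ to the pair $wP$, $(1-w)P$ now gives $H(P)\le P\,m_\lambda(g,g')+W$.

(d) Use the last display with $g=\ell_a$ and $g'=\ell_b$. Apply the definition of $\omega_c$ to the pair $w\delta_y$, $(1-w)\delta_y$. ∎

The next lemma passes from two functions to any number $p$ of them. Merging along a balanced tree would cost $\delta\log_2p$. To avoid this factor, we combine the trees of Knuth and Yao (1976) with an invariance of stable weights that is familiar from Ruelle (1987).

**Lemma 3.** *Let $\mathcal G$ be a convex, closed and upward closed set of $[0,\infty]$-valued functions. Let $\lambda,\delta>0$ with $\lambda\delta\le1/6$. Assume that $m_\lambda(g,g')+\delta\in\mathcal G$ for all $g,g'\in\mathcal G$. Then $m_{\lambda/4}(\rho,g)+22\delta\in\mathcal G$ for all $g_1,\dots,g_p\in\mathcal G$ and every probability vector $\rho$.*

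*Proof.* We may assume that all $\rho_j$ are positive. We first show that for every positive probability vector $w$,
$$\Gamma_w:=m_{\lambda/2}(w,g)+3\delta+4\delta\log_2\sum_jw_j^{3/4}\ \in\ \mathcal G.\tag{7}$$
Since $\mathcal G$ is closed, we may assume that $w_j=\sum_{l\in D_j}2^{-l}$ for finite sets $D_j$ of integers.

Start from the list of pairs $(l,g_j)$, $l\in D_j$. The weights $2^{-l}$ sum to one. So, as long as the list has several pairs, its largest $l$ occurs at least twice. Replace two such pairs $(l,g)$, $(l,g')$ by $(l-1,\,m_\lambda(g,g')+\delta)$. This preserves both $\sum2^{-l}$ and $\sum2^{-l}e^{-\lambda(g+l\delta)}$. We end with a single pair $(0,g^*)$, where $g^*\in\mathcal G$.

We have $\min D_j\le\log_2(1/w_j)+1$, and therefore
$$w_j^{-1}\sum_{l\in D_j}l2^{-l}\le\min D_j+\sum_{i\ge1}i2^{-i}\le\log_2(1/w_j)+3.$$
Put $\alpha=\lambda\delta/\log2\le1/4$. By Jensen's inequality,
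$$e^{-\lambda g^*}=\sum_j\sum_{l\in D_j}2^{-l}e^{-\lambda(g_j+l\delta)}\ge e^{-3\lambda\delta}\sum_jw_j^{1+\alpha}e^{-\lambda g_j}.$$
The inequalities of Cauchy–Schwarz and Jensen give
$$\Big(\sum_jw_je^{-\lambda g_j/2}\Big)^2\le\sum_jw_j^{1+\alpha}e^{-\lambda g_j}\ \sum_jw_j^{1-\alpha},\qquad\sum_jw_j^{1-\alpha}\le\Big(\sum_jw_j^{3/4}\Big)^{4\alpha}.$$
Hence $g^*\le\Gamma_w$, which proves (7).

Now take independent standard Gaussian variables $G_j$, and put $\Sigma=\sum_j\rho_j^2/G_j^2$ and $w_j=\rho_j^2/(G_j^2\Sigma)$. Apply Fact 3 with $c_j=\rho_je^{-\lambda g_j/4}$ and with $c_j=\rho_j$. Since $\log G^2$ is integrable,
$$\mathbb E\log\sum_jw_je^{-\lambda g_j/2}=2\log\sum_j\rho_je^{-\lambda g_j/4}.$$
In other words, $\mathbb E\,m_{\lambda/2}(w,g)=m_{\lambda/4}(\rho,g)$.

Put $V=\sum_j(\rho_j/|G_j|)^{3/2}$. The density of $|G_j|$ is at most one, so for $v>0$,
$$\mathbb P(V^{2/3}>v)\le\sum_j\mathbb E\min\Big\{1,\Big(\frac{\rho_j}{v|G_j|}\Big)^{3/2}\Big\}\le\sum_j\frac{3\rho_j}v=\frac3v.$$
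Thus $\mathbb E\log V\le\frac32(1+\log3)$. Also $\mathbb E\log\Sigma=-\mathbb E\log G^2\ge0$. Since $\sum_jw_j^{3/4}=V\Sigma^{-3/4}$, we obtain
$$\mathbb E\,\Gamma_w\le m_{\lambda/4}(\rho,g)+\Big(3+\frac{6(1+\log3)}{\log2}\Big)\delta\le m_{\lambda/4}(\rho,g)+22\delta.$$
On any finite set of points, $\mathbb E\,\Gamma_w$ is a limit of averages of functions $\Gamma_w$, by the law of large numbers. So it belongs to $\mathcal G$. ∎

The remaining lemmas use the notation of Definition 1 and two elementary inequalities:
$$e^{-v-v^2}\le1-v\quad(|v|\le\tfrac12),\qquad\log\cosh(v/2)\ge\tfrac1{10}\min(v^2,|v|)\quad(v\in\mathbb R).\tag{8}$$
For $|v|\le1$, the second one follows from $\log\cosh y\ge y^2/2-y^4/12$. It extends to $|v|>1$ by convexity.

**Lemma 4.** *Fix functions $v_1,v_2,\dots$ with values in $[0,T]$ and an index $l$. Let $(I,I')$ minimize (2). With probability at least $1-2e^{-z}$,*
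$$\nu\,m_\kappa(v_I,v_{I'})\le\nu v_l+\beta(L_l+z).$$

*Proof.* Put $\epsilon=\kappa/20$, so that $1/(\epsilon n_2)=\beta/3$. Write $V_{ii'}=\nu(v_i-v_{i'})^2$ and $\hat V_{ii'}=\hat\nu(v_i-v_{i'})^2$.

Apply the first inequality of (8) to $\epsilon(v_i-v_l)$. Apply $e^w\le1+2w$, valid on $[0,1]$, to $\epsilon^2(v_i-v_{i'})^2$. Since $\sum_ie^{-L_i}\le1$, Markov's inequality and a union bound show that with probability at least $1-2e^{-z}$, for all $i,i'$,
$$\nu(v_i-v_l)\le\hat\nu(v_i-v_l)+\epsilon\hat V_{il}+\tfrac\beta3(L_i+z),\qquad\epsilon\hat V_{ii'}\le2\epsilon V_{ii'}+\tfrac\beta3(L_i+L_{i'}+z).$$
Compare the criterion at $(I,I')$ with its values at $(I,l)$ and at $(l,I')$, and add the two inequalities. This gives
$$\hat\nu(v_I+v_{I'}-2v_l)+\epsilon\hat V_{Il}+\epsilon\hat V_{I'l}\le2\epsilon\hat V_{II'}-\beta(L_I+L_{I'})+2\beta L_l.$$
When we combine the two displays, the terms in $L_I+L_{I'}$ cancel:
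$$\nu(v_I+v_{I'}-2v_l)\le4\epsilon V_{II'}+2\beta L_l+\tfrac43\beta z.$$
Finally, $\kappa T\le1$ and (8) yield
$$m_\kappa(v_I,v_{I'})=\frac{v_I+v_{I'}}2-\frac1\kappa\log\cosh\frac{\kappa(v_I-v_{I'})}2\le\frac{v_I+v_{I'}}2-2\epsilon(v_I-v_{I'})^2.$$
Integrating with respect to $\nu$ concludes the proof. ∎

The next lemma is a case of Theorem 1 and Proposition 1 of van der Hoeven et al. (2023), up to constants. We include a short proof.

**Lemma 5.** *Let $q\ge2$. For every $\gamma$, with probability at least $1-e^{-z}$,*
$$\nu\,m_\zeta(\bar\rho,u)\le\int\nu u_j\,\gamma(dj)+\frac{2\,\mathrm{KL}(\gamma,\pi)}{\zeta n_1}+\frac{5\max(1/\zeta,T)\,z}{n_1}.$$

*Proof.* Each $\rho_i$ is a probability measure, since $\int e^{r_i}d\rho_i=1$. Put $\bar r_i=\int r_i\,d\gamma$ and $\epsilon=1/(5\max(1,\zeta T))$. We have $|\bar r_i|\le\zeta T$. By (8) and Jensen's inequality,
$$\sum_{i\le n_1}(\bar r_i+\epsilon\bar r_i^2)\le2\sum_{i\le n_1}\log\frac{1+e^{\bar r_i}}2\le2\int\log\frac{d\rho_{n_1+1}}{d\pi}\,d\gamma\le2\,\mathrm{KL}(\gamma,\pi).$$
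Let $b_i=\mathbb E[\bar r_i\mid Z_1,\dots,Z_{i-1}]$. By (8), the process $\exp\sum_i\epsilon(b_i-\bar r_i-\epsilon\bar r_i^2)$ is a supermartingale. So $\sum_ib_i\le2\,\mathrm{KL}(\gamma,\pi)+z/\epsilon$ with probability at least $1-e^{-z}$. Now $b_i/\zeta=\nu\,m_\zeta(\rho_i,u)-\int\nu u_j\,\gamma(dj)$, and $m_\zeta$ is convex in $\rho$. ∎

The last lemma is the source of the factor $\log k$ in the upper bounds.

**Lemma 6.** *Let $u_j\in[0,T]$ be numbers, let $q\ge2$ and let $0<\lambda T\le(\log q)/6$. If $J_1,\dots,J_q$ are independent with law $\rho$, then*
$$\mathbb E\,m_\lambda(u_{J_1},\dots,u_{J_q})\le m_{\lambda/4}(\rho,u).$$

*Proof.* Put $b=\lambda T$ and $U_i=-\lambda u_{J_i}\in[-b,0]$. Let $\varsigma^2=\operatorname{Var}U_1$ and $\Phi(\alpha)=\log\mathbb Ee^{\alpha U_1}$.

On $[e^{-b},1]$, the second derivative of the logarithm is at least $-e^{2b}$. Also $\operatorname{Var}e^{U_1}\le\varsigma^2$. A Taylor expansion at $\mathbb Ee^{U_1}$ gives
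$$\mathbb E\log\Big(\frac1q\sum_ie^{U_i}\Big)\ge\Phi(1)-\frac{e^{2b}\varsigma^2}{2q}.$$
For $\alpha\in[0,1]$, $\Phi''(\alpha)$ is the variance of $U_1$ under a tilted law whose density is at least $e^{-b}$. So $\Phi(\alpha)-\alpha^2e^{-b}\varsigma^2/2$ is convex on $[0,1]$, and it vanishes at zero. Hence
$$\Phi(1)-4\Phi(1/4)\ge\tfrac38e^{-b}\varsigma^2.$$
Since $e^{3b}\le\sqrt q\le3q/4$, we obtain $\mathbb E\log(q^{-1}\sum_ie^{U_i})\ge4\Phi(1/4)$. Dividing by $-\lambda$ gives the result. ∎
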